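# RATE OPTIMAL CONFIDENCE INTERVALS AT THE PEAKS OF A PERIODIC SMOOTHING SPLINE

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian intervals for a smoothing spline are justified by averaging their coverage over the design. This justification lapses when they are read only at the peaks of the fitted curve. We construct intervals that are valid there. The setting is an equally spaced periodic design, normal errors with known variance, and a known bound on the $L_p$ norm of $f^{(m)}$, with $p<\infty$.

For every nonrandom smoothing parameter $\lambda$ below a fixed constant, the interval at the highest peak has the same order of length as the best interval at a point named in advance. There is no logarithmic charge for selection and no sample splitting. For a cubic spline, $p=2$ and $k\lesssim n\lambda$, average coverage over the $k$ highest peaks is attained with length of order $n^{-3/8}k^{-1/8}$. This order is minimax when $k$ is at most a small multiple of both $n\lambda$ and $\lambda^{-1/4}$.

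For $p=2$, coverage also holds asymptotically when $\lambda$ is chosen by cross validation over a suitable grid. For $p=\infty$ the result fails: at high confidence levels, some values of $\lambda$ force a logarithmic loss.

**Subject Classification:** Primary 62G15. Secondary 62G08, 62C20.

**Key Words and Phrases:** Smoothing spline, average coverage, selective inference, winner's curse, minimax length.

## SECTION 1

Suppose that a function $f$ of period one is observed according to

$$Y_i=f(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors, and is estimated by a smoothing spline. Wahba (1983) attached posterior intervals to this estimate. Nychka (1988) explained their frequency behavior by drawing the point of evaluation at random from the design, so that the bias becomes a small random variable. He also identified the main weakness of the method. The explanation requires a point chosen without regard to the shape of the curve, but the points that interest a user are usually its peaks and troughs.

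Two things go wrong at a peak. The roughness of $f$ may be concentrated there, which enlarges the bias. Also, the point was chosen partly because its error is large. If $f$ is flat and the spline has bandwidth $h$, the error at the highest peak is about $\sqrt{2\log(1/h)}$ standard deviations.

Let $\hat S$ consist of the $k$ highest peaks of the estimate, or all of its peaks if there are fewer than $k$, and let $N$ be the size of $\hat S$. For intervals $I_i$, define the peak coverage probability

$$\mathrm{PCP}=E\,\frac1N\sum_{i\in\hat S}1\{f(t_i)\in I_i\}.\tag{1.1}$$

For $k=1$ this is ordinary coverage at the maximum of the estimate. Troughs are treated by changing the sign of the data.

This paper asks how short such intervals can be. For a cubic spline and the class $\int (f'')^2\le L^2$, we obtain $\mathrm{PCP}\ge1-\alpha$ in finite samples with intervals of length

$$C_\alpha\,\sigma^{3/4}L^{1/4}\,n^{-3/8}N^{-1/8}.\tag{1.2}$$

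Apart from the mild condition F1 of Section 2, all that is required is $k=1$ or $k\le n\lambda L^2/\sigma^2$. At $N=1$, (1.2) is the minimax order for a point fixed in advance. At $N\asymp n^{1/5}$ it is $n^{-2/5}$, the minimax order of the root mean squared error. Selection adds no logarithm at either end or in between.

Earlier work has treated the two difficulties separately. Cummins, Filloon and Nychka (2001) use local cross validation to even out the coverage, and Cai, Low and Ma (2014) give bands that cover at most points. Neither controls the coverage at selected points. For a fixed point, Donoho (1994) gives nearly optimal intervals, while Low (1997) and Armstrong and Kolesár (2018) show that a smoothness bound cannot be dispensed with.

A simultaneous band protects against selection, but on the class above its width is at least of order $(\log n/n)^{3/8}$ (see Donoho, Johnstone, Kerkyacharian and Picard (1995)). Finer corrections are due to Benjamini and Yekutieli (2005), whose false coverage rate is $1-\mathrm{PCP}$, and to Lee, Sun, Sun and Taylor (2016), Andrews, Kitagawa and McCloskey (2024) and Zrnic and Fithian (2024). These make no use of smoothness. Applied to the height of the spline, they give intervals of order $\sqrt{\log(1/h)}$ standard deviations when many peaks compete for first place. Davenport and Nichols (2020) correct peak heights by the bootstrap. Splitting the data (Rasines and Young (2023)) avoids the problem by reporting the peaks of a different curve.

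Our argument rests on a dichotomy. If a peak wins by a clear margin, selection has little effect on the observations under it, and they can be used. If it wins narrowly, it is unlikely to fall in any small set fixed beforehand, and in particular in the set where $f$ is roughest. The peak then plays the part of Nychka's random point, and $f$ can be extrapolated to it from observations off to one side. The margin is observable, so the data tell us which estimate to use. When only $\|f''\|_\infty$ is bounded, $f$ may be rough everywhere, and we show that the conclusion is then false.

The results concern orders of magnitude. We have not optimized the constants, and $\sigma$ and $L$ are assumed known throughout.

Section 2 describes the intervals. Section 3 gives two lemmas on selection that hold for every $f$. Section 4 proves coverage, first for fixed $\lambda$ and then under cross validation. Section 5 gives the lower bounds. Calculations with the spline weights are left to the appendices.

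## SECTION 2

Fix an integer $m\ge2$. Let $\mathcal F_p$ be the class of periodic functions with $f^{(m-1)}$ absolutely continuous and $\|f^{(m)}\|_p\le L$. The spline minimizes

$$\frac1n\sum_i\{Y_i-g(t_i)\}^2+\lambda\int_0^1 (g^{(m)})^2$$

over periodic $g$. Write $X=AY$ for its values at the design points, and set

$$h=\lambda^{1/(2m)},\qquad H=\lceil nh\rceil .$$

Indices are taken modulo $n$, $|j|$ is distance on the circle, and $\nabla$ is the forward difference. For a vector $a$, $\|a\|$ is the Euclidean norm and $a[i]$ is the translate with entries $a_{j-i}$. We also write $f$ for the vector of values $f(t_i)$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $p$ unless stated otherwise.

We call $i$ a *peak* if $X_i>X_j$ whenever $0<|j-i|\le H$. Distinct peaks are more than $H$ apart, so there are at most $1/h$ of them.

The hat matrix has a convenient form. If a periodic spline of degree $2m-1$ has B-spline coefficients $\beta$, its values are $R\beta$ and its roughness is $n^{2m-1}\beta'RD\beta$. Here $D=(\nabla'\nabla)^m$, and $R$ is a symmetric moving average of $2m-1$ terms with eigenvalues in $[(2/\pi)^{2m},1]$. The normal equations give

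$$A=RT^{-1},\qquad T=R+(nh)^{2m}D.\tag{2.1}$$

Thus $A$ is invertible, and ties among the $X_i$ have probability zero. Moreover,

$$\operatorname{cov}\bigl(X,\langle T\varphi,Y\rangle\bigr)=\sigma^2R\varphi .$$

If $\varphi$ is supported on a short arc, then $\langle T\varphi,Y\rangle$ is independent of the whole fitted curve outside a slightly longer arc. This holds even though each fitted value involves all of the data.

Define a bandwidth $b_k$ and a length $\ell_k$ by

$$\ell_k=\frac{\sigma}{\sqrt{nb_k}}=L\,b_k^m\,(kb_k)^{-1/p}.\tag{2.2}$$

For $m=p=2$ we have $b_k^4=k\sigma^2/(nL^2)$, and $\ell_N$ is the expression in (1.2). With $c_0$ a small constant depending only on $m$, the assumptions are:

**F1:** $nb_1\ge1/c_0$, $\;b_1\le c_0$ and $h\le c_0$.

**F2:** $k=1$ or $b_k\le h$.

The conditions on $b_1$ hold for large $n$. If $h\ge\{\sigma^2/(nL^2)\}^{1/(2m+1)}$, which is the usual order for mean squared error, then F2 holds for every $k\le1/h$. In that case all the peaks may be selected.

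Let $q$ be the largest power of two not exceeding $N$, and put

$$B=\lceil nb_q\rceil,\qquad W=\max(B,H),\qquad r=h/b_q .$$

In the proofs, $q$ ranges over the powers of two up to $k$ and these quantities are nonrandom functions of $q$. Note that $W=H$ if $k>1$ or $r\ge1$.

Call a vector $a$ *exact* if $\sum_j a_jg(j)=g(0)$ for every polynomial $g$ of degree less than $m$. Let $v$ be the weights of the least squares polynomial fit of degree $m-1$ on $[-B,B]$, evaluated at 0. They are exact, symmetric and bounded by $C/B$. We call $\langle v[i],Y\rangle$ the *inner* estimate of $f(t_i)$.

Call a vector $a$ *raising* if $Aa$ is supported in $Z_0=[-3H,3H]$, $(Aa)_0\ge0$, and $(Aa)_0\ge(Aa)_j$ for $|j|\le H$. The remaining weights are constructed in Appendix A.

**Lemma 2.1.** Assume F1 and F2.

a) There is an exact vector $w$, with $|w_j|\le C/W$, such that $w$ and $Aw$ are supported in $[5W,6W]$.

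b) If $r\ge1$, there is a raising vector $u$, not depending on $q$, with $c\le\|u\|\le C$ and $\|\nabla u\|\le C/H$.

c) If $r\ge1$, then $v=v^0+\sum_{l\ge1}v^l$. The first term satisfies $\|v^0\|\le CB^{-1/2}$ and $\sum_j|v^0_j|\le C$, and for a constant $c_1>0$ both vectors $u\pm c_1H^{1/2}v^0$ are raising. For $l\ge1$, $Av^l$ is supported in an arc $Z_l$ of length at most $6H$ that misses $[-H,H]$, and $\|v^l\|\le a_lH^{-1/2}$ with $\sum a_l\le C$. Neither $Z_l$ nor $a_l$ depends on $q$.

We call $\langle w[i],Y\rangle$ the *outer* estimate.

The *margin* $\Gamma_i$ of a peak measures how far it can be pushed down. It is the supremum of those $s\ge0$ for which the data $Y-s\sigma u[i]$ still have a peak at $i$, with fewer than $k$ higher peaks at distance greater than $4H$ from $i$.

Given constants $r_0\ge1$ and $C_*$, the intervals are

$$I_i=\tilde f_i\pm C_*\ell_N,\qquad
\tilde f_i=\begin{cases}\langle v[i],Y\rangle&\text{if } r>r_0\text{ and }\Gamma_i>r^{-1/2},\\[2pt] \langle w[i],Y\rangle&\text{otherwise.}\end{cases}\tag{2.3}$$

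Dividing $Y$, $f$ and $L$ by $\sigma$, we take $\sigma=1$ in all lemmas and proofs.

## SECTION 3

In this section the mean of $Y$ is arbitrary. The events of interest are

$$E_{i,q}=\{i\in\hat S,\ q\le N<2q\}.$$

They depend on the whole curve, so we enlarge them to events that ignore one arc. For an arc $Z$, let $Z^+$ be the set of indices within distance $H$ of $Z$. Let $E^Z_{i,q}$ be the event that

1. $i$ is a peak;
2. fewer than $k$ of the peaks outside $i+Z^+$ are higher than $i$;
3. the minimum of $k$ and the number of peaks outside $i+Z^+$ is less than $2q$.

Clearly $E_{i,q}\subset E^Z_{i,q}$. The next lemma shows that this enlargement costs only a constant factor. The argument is in the spirit of the leave-one-out bound of Benjamini and Yekutieli (2005) and the counting bound of Barber, Candès, Ramdas and Tibshirani (2021).

**Lemma 3.1.**

a) If $Z$ has length at most $6H$, then $\sum_q\sum_i q^{-1}1\{E^Z_{i,q}\}\le C$ almost surely.

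b) If $k=1$ and $Z=[5W,6W]$, the same sum is at most 2.

c) If $Z$ misses $[-H,H]$ and $Aa$ is supported in $Z$, then $\langle a[i],e\rangle$ is independent of $E^Z_{i,q}$.

*Proof.*

a) The arc $i+Z^+$ contains at most 9 peaks. On $E^Z_{i,q}$, therefore, $i$ is among the $k+9$ highest peaks and $N<2q+9$. The sum is at most $(N+9)\sum q^{-1}$, taken over powers of two with $q>(N-9)/2$. This is bounded.

b) Here $q=1$. If two indices qualify, the higher lies in the arc $[4W,7W]$ to the right of the lower. If three qualified, the two highest would both lie in the arc of the lowest. They would then be at most $3W$ apart and also at least $4W$ apart.

c) The event is determined by the $X_j$ with $j\notin i+Z$. These variables are jointly normal with $\langle a[i],e\rangle$, and their covariances with it are $(Aa)_{j-i}=0$. ∎

Parts b) and c) already give a simple finite sample fact. At the highest peak $\hat\imath$, for every $f$,

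$$P\bigl(|\langle w[\hat\imath],e\rangle|>z\|w\|\bigr)\le2\,P\bigl(|N(0,1)|>z\bigr).$$

For the outer estimate, replacing 1.96 by 2.25 thus pays for a search over any number of peaks. Its drawback is the bias, which can be large when $h$ is much greater than $b_q$.

The second lemma describes the margin. It looks at the selection event along a line in the sample space, as do Lee et al. (2016) and Taylor, Loftus and Tibshirani (2016). Write $E^0_{i,q}=E^{Z_0}_{i,q}$ and $U_i=\langle u[i],e\rangle/\|u\|$.

**Lemma 3.2.** If $r\ge1$, then for all $z>0$,

a) $P\bigl(E^0_{i,q},\ \Gamma_i>r^{-1/2},\ |\langle v^0[i],e\rangle|>z\ell_q\bigr)\le Ce^{-cz}P(E^0_{i,q})$;

b) $P\bigl(E^0_{i,q},\ \Gamma_i\le r^{-1/2},\ U_i\le r^{1/4}\bigr)\le Cr^{-1/4}P(E^0_{i,q})$.

*Proof.* If $a$ is raising, adding $a[i]$ to the data preserves $E^0_{i,q}$. Indeed $i$ remains a peak, its height does not fall, and the peaks outside $i+Z_0^+$ are unchanged.

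a) Let

$$d=c_1(H/r)^{1/2}v^0[i].\tag{3.1}$$

Since $(H/r)^{1/2}\asymp1/\ell_q$, we have $\|d\|\le C$. Suppose that $Y\in E^0_{i,q}$ and $\Gamma_i>r^{-1/2}$. Then $Y-r^{-1/2}u[i]$ lies in $E^0_{i,q}$. The vectors $r^{-1/2}u[i]\pm d$ are translates of raising vectors, so $Y\pm d$ lie in $E^0_{i,q}$ as well.

The density of the data at $Y$ is $\exp(-\langle d,e\rangle+\|d\|^2/2)$ times the density at $Y-d$. Integrate this identity over the part of the event where $\langle d,e\rangle>cz$. Then repeat with $-d$.

b) Condition on the component of $e$ orthogonal to $u[i]$. Then $E^0_{i,q}$ is empty or a half line $\{U_i>x_0\}$, on which $\Gamma_i=(U_i-x_0)/\|u\|$. On the event in b), $U_i$ lies in an interval of length at most $Cr^{-1/2}$ inside $(x_0,r^{1/4}]$. The normal hazard rate there is at most $1+r^{1/4}$. The conditional probability is therefore at most $Cr^{-1/4}P(U_i>x_0)$. ∎

## SECTION 4

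We can now prove the main result.

**Theorem 4.1.** Let $m\ge2$, $1\le p<\infty$ and $0<\alpha<1$. There are constants $r_0$ and $C_*$, depending only on $m$, $p$ and $\alpha$, such that for all $n$, $k$, $\sigma$, $L$ and nonrandom $\lambda$ satisfying F1 and F2, the intervals (2.3) have

$$\inf_{f\in\mathcal F_p}\mathrm{PCP}\ge1-\alpha .$$

*Proof.* Let $y,z\ge1$. We discard four groups of selected peaks and show that the others are covered. If a group is described by events $F_{i,q}$, its expected share of $\hat S$ is at most

$$\sum_q\sum_i q^{-1}P(E_{i,q}\cap F_{i,q}).$$

*Step 1: large bias.* Put

$$J_i=L^{-p}\int_{|t-t_i|\le6W/n}|f^{(m)}(t)|^p\,dt .$$

The vectors $v$ and $w$ are exact and have bounded absolute sums. Taylor's formula, Hölder's inequality and (2.2) give

$$\begin{aligned}|\langle v[i],f\rangle-f(t_i)|&\le C\ell_q\,(qJ_i)^{1/p},\\ |\langle w[i],f\rangle-f(t_i)|&\le C\ell_q\,(1+r)^{m-1/p}(qJ_i)^{1/p}.\end{aligned}\tag{4.1}$$

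Either $\hat S$ is a single point, or $W=H$ and the ranges of integration for $i\in\hat S$ have bounded overlap. In both cases $\sum_{i\in\hat S}J_i\le C$. Discard the peaks with $qJ_i>y$. Their share is at most $C/y$ for every sample.

*Step 2: large outer error.* Discard the peaks with $|\langle w[i],e\rangle|>z\ell_q$. Let $Z=[5W,6W]$. Since $\|w\|\le C\ell_q$, Lemma 3.1 c) gives

$$P\bigl(E_{i,q},\ |\langle w[i],e\rangle|>z\ell_q\bigr)\le (C/z)\,P(E^Z_{i,q}).$$

By part a) of that lemma if $k>1$, and part b) if $k=1$, the expected share is at most $C/z$.

*Step 3: large inner error.* This step concerns only those $q$ with $r>r_0$. Markov's inequality and Lemma 3.1 c) give

$$P\Bigl(E_{i,q},\ \sum_{l\ge1}|\langle v^l[i],e\rangle|>z\ell_q\Bigr)\le\frac{C}{z\,r^{1/2}}\sum_{l\ge1}a_l\,P(E^{Z_l}_{i,q}).\tag{4.2}$$

Discard these peaks, and also those described in Lemma 3.2 a). By Lemma 3.1 a), their expected share is at most $C/z+Ce^{-cz}$.

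*Step 4: a narrow margin at a rough point.* Again $r>r_0$, so $W=H$. Call $i$ *rough* if $qJ_i>r^{1-mp}$. For each $q$ this is a nonrandom set. Discard the rough peaks with $\Gamma_i\le r^{-1/2}$. By Lemmas 3.2 b) and 3.1 a), those with $U_i\le r^{1/4}$ have expected share at most $Cr_0^{-1/4}$.

To count the rest, take a maximal set of rough points that are more than $H$ apart. Their $J_i$ have bounded sum, so there are at most $Cqr^{mp-1}$ of them. The arcs of radius $H$ about them cover the rough set, and each arc holds at most two peaks.

On such an arc, $\max|U_i|$ is at most the absolute value at the center plus the sum of $2H$ absolute increments. Each increment has standard deviation at most $C/H$. By Minkowski's inequality the maximum has bounded moments of every order, so it exceeds $r^{1/4}$ with probability at most $Cr^{-mp}$. Hence

$$q^{-1}\sum_{i\text{ rough}}P\bigl(i\text{ is a peak},\ U_i>r^{1/4}\bigr)\le C/r .$$

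Because $p<\infty$, the values of $r$ form a geometric sequence as $q$ runs through the powers of two. The sum over $r>r_0$ is at most $C/r_0$.

*Conclusion.* At a remaining peak there are three cases.

- If $r\le r_0$, the outer estimate is used. Its error is at most $C(r_0^my^{1/p}+z)\ell_q$.
- If $r>r_0$ and $\Gamma_i>r^{-1/2}$, the inner estimate is used. Its error is at most $C(y^{1/p}+z)\ell_q$.
- Otherwise the outer estimate is used at a point that is not rough. By (4.1) its error is at most $C(1+z)\ell_q$.

The expected share discarded is at most $C(y^{-1}+z^{-1}+r_0^{-1/4})$. Choose $y$, $z$ and $r_0$ to make this less than $\alpha$. Since $\ell_q\le2\ell_N$, a large enough $C_*$ covers all three cases. ∎

Now let the smoothing parameter be chosen with the generalized cross validation function

$$V(\lambda)=\frac{n^{-1}\|(I-A)Y\|^2}{(1-n^{-1}\operatorname{tr}A)^2}.$$

**Theorem 4.2.** Let $p=2$, and fix $m$, $\sigma$, $L$, $\alpha$ and $\gamma>0$. The number $k$ may depend on $n$. Let $\hat\lambda$ minimize $V$ over the integer powers of two whose bandwidths lie in $[n^\gamma b_k,c_0]$, a set assumed nonempty. Select the peaks from the spline with parameter $\hat\lambda$. Then, for a constant $C_*$ depending only on $m$ and $\alpha$, the intervals $\langle v[i],Y\rangle\pm C_*\ell_N$ satisfy

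$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_2}\mathrm{PCP}\ge1-\alpha .$$

For a cubic spline and fixed $k$, the search extends down to $\lambda\asymp n^{-1+4\gamma}$. For small $\gamma$ this is well below the order $n^{-4/5}$ that is minimax for mean squared error.

*Proof.* The grid has $O(\log n)$ points, and $r\ge n^\gamma$ at each of them. Only $q\le1/h_{\min}$ can occur, where $h_{\min}$ is the smallest bandwidth on the grid.

The bound in Step 1 holds for every sample, so it is unchanged. For each $\lambda$, the peaks in (4.2) have expected share $O(n^{-\gamma/2})$. The peaks with $\Gamma_i\le r^{-1/2}$ have expected share $O(n^{-\gamma/4})$, by Lemma 3.2 b) and the normal tail bound for $P(U_i>n^{\gamma/4})$. Both shares remain $o(1)$ when summed over the grid.

It remains to control $\langle v^0[i],e\rangle$ at peaks with $\Gamma_i>r^{-1/2}$. Let $\Omega$ be the event that $\hat\lambda(Y\pm d)=\hat\lambda(Y)$ for all the vectors $d$ in (3.1), as $i$, $q$ and $\lambda$ vary. Lemma B.1 shows that $P(\Omega)\to1$ uniformly on $\mathcal F_2$. The proof of Lemma 3.2 a) then gives

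$$P\bigl(\Omega,\ \hat\lambda=\lambda,\ E^0_{i,q},\ \Gamma_i>r^{-1/2},\ |\langle v^0[i],e\rangle|>z\ell_q\bigr)\le Ce^{-cz}P\bigl(\hat\lambda=\lambda,\ E^0_{i,q}\bigr).$$

Divide by $q$ and sum over $i$, $q$ and $\lambda$. Lemma 3.1 a) holds almost surely and the events $\{\hat\lambda=\lambda\}$ are disjoint, so the total is at most $Ce^{-cz}$. Choose $y$, $z$ and $C_*$ as before. ∎

## SECTION 5

In this section the intervals may be any functions of the data. We first show that the order $\ell_k$ cannot be improved.

**Theorem 5.1.** Let $m\ge2$, $1\le p\le\infty$ and $\alpha<1/2$. There are $r_1$ and $c_*>0$, depending only on $m$, $p$ and $\alpha$, with the following property. Suppose that $\lambda$ is nonrandom, F1 holds, $h\ge r_1b_k$ and $kh\le c_0$. Then any intervals with $\mathrm{PCP}\ge1-\alpha$ throughout $\mathcal F_p$ satisfy

$$\sup_{f\in\mathcal F_p}E\,\frac1N\sum_{i\in\hat S}|I_i|\ge c_*\ell_k .$$

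*Proof.* Write $b=b_k$, $\ell=\ell_k$ and $r=h/b$. We pin the peaks near the points $j/k$ and then hide a small bump at each one.

Let $x(t)$ be the distance from $t$ to the nearest multiple of $1/k$, divided by $h$. Let $\kappa$ be a smooth even density supported in $[-1,1]$ and positive inside, and let $\kappa_h=h^{-1}\kappa(\cdot/h)$. Put

$$\varphi=-\Theta\,(x*\kappa_h),\qquad \Theta=c_2Lh^m(kh)^{-1/p}\ge c_2r\ell .$$

Let $R$ and $T$ act on functions through shifts by $1/n$, and set $f_0=T\varphi$. For $s\ge2$, $\varphi^{(s)}$ is bounded by $C\Theta h^{-s}$ and vanishes outside a set of measure $4kh$. Thus, for small $c_2$,

$$\|f_0^{(m)}\|_p\le\|\varphi^{(m)}\|_p+h^{2m}\|\varphi^{(3m)}\|_p\le L/2 .$$

By (2.1), $Af_0$ consists of the values of $\theta=R\varphi$. This is a triangular wave smoothed at scale $h$, and

$$c\,\Theta\min\{x(t),x(t)^2\}\le\theta(0)-\theta(t)\le C\Theta\,x(t)^2 .\tag{5.1}$$

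Let $\beta$ be smooth, with $0\le\beta\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. With independent random signs $\varepsilon_j$, take

$$f=f_0+g,\qquad g(t)=\delta\ell\sum_{j=1}^k\varepsilon_j\,\beta\{(t-j/k)/b\}.$$

By (2.2), $f\in\mathcal F_p$ for small $\delta$.

Lemma A.1 gives $|Ag|+H|\nabla Ag|\le C\delta\ell$. It also bounds the standard deviation of $H^s(\nabla^sAe)_i$ by $C\ell r^{-1/2}$ for $s\le2$. Summing increments, the maximum of $|Ae|+H|\nabla Ae|$ over an arc of length $7H$ has second moment at most $C\ell^2/r$.

Let $i_j$ be the design point nearest to $j/k$. If $b<|t_i-j/k|\le3h$, then (5.1) and F1 give

$$\theta(t_{i_j})-\theta(t_i)\ge c\,\ell\,|i-i_j|/H .$$

Fix the level $y_0=\theta(0)-c_3\Theta$ with $c_3$ small, and take $\delta$ small and $r_1$ large. With probability at least $1-C/r$, $X_{i_j}$ exceeds $y_0$ and also exceeds $X_i$ at all the points just described. There is then a peak above $y_0$ within distance $b$ of $j/k$.

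At most $k$ peaks have $x(t_i)\le1/2$. Any other peak above $y_0$ requires $(Ae)_i\ge c\Theta x(t_i)$. By Chebyshev's inequality on arcs of length $H$, the expected number of these other peaks is at most $Ck/r$. Their number bounds the number of peaks above $y_0$ that are not selected. So if $G_j$ is the event that a selected peak lies within $b$ of $j/k$,

$$k^{-1}\sum_jP(G_j)\ge1-C/r .$$

Let $G_j'\subset G_j$ be the event that the interval at this peak is shorter than $2\delta\ell$. On $G_j'$ the interval misses $f$ for at least one value of $\varepsilon_j$. Changing $\varepsilon_j$ moves the mean vector by at most $C\delta$, and hence moves the law of $Y$ by at most $C\delta$ in total variation. Since $N\le k$,

$$\alpha\ge\frac1{2k}\sum_j\{P(G_j')-C\delta\}.$$

The expected average length is therefore at least $2\delta\ell\,(1-2\alpha-C\delta-C/r)$. Choose $\delta$ and $r_1$ so that the last factor is at least $(1-2\alpha)/2$. ∎

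The last result shows that the condition $p<\infty$ in Theorem 4.1 cannot be removed. For $p=\infty$ the order at a fixed point is $\ell_1\asymp n^{-m/(2m+1)}$.

**Theorem 5.2.** Let $p=\infty$ and $k=1$, and fix $m\ge2$, $\sigma$ and $L$. There are positive constants $\alpha_0$, $C_1$ and $c_*$ with the following property. Suppose that $\alpha<\alpha_0$, $h=C_1(\log n/n)^{1/(2m+1)}$ and $n$ is large. Then any interval with $\mathrm{PCP}\ge1-\alpha$ throughout $\mathcal F_\infty$ satisfies

$$\sup_{f\in\mathcal F_\infty}E|I_{\hat\imath}|\ge c_*(\log n/n)^{m/(2m+1)} .$$

*Proof.* We use a sparse mixture, of the kind studied by Donoho and Jin (2004), under which a real peak cannot be told from a false one.

Let $\bar K$ be column 0 of $A$ scaled to unit length. Put $\xi_i=\langle\bar K[i],e\rangle$ and $\rho_j=\operatorname{cov}(\xi_0,\xi_j)$. By Lemma A.1,

$$c\min(j^2/H^2,1)\le1-\rho_j\le Cj^2/H^2,\qquad|\rho_j|\le Ce^{-c|j|/H}.\tag{5.2}$$

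For $|j|\ge C'H$, with $C'$ large, the first inequality follows from the last. For smaller $|j|$ it follows by keeping only the frequencies $|\omega|\le1/(C'H)$ in the spectral formula for $1-\rho_j$.

Let $M^2=2\log(n/H)$, and let $\Psi$ be the normal upper tail. Choose a grid $\mathcal G$ of indices with spacings between $H/M$ and $2H/M$, so that $|\mathcal G|\Psi(M)\asymp1$. Form a random set $S$ by including each grid point independently with probability $\pi_0=\delta e^{-3M^2/8}$, where $\delta<1$. Let $f_S$ be the periodic spline that interpolates

$$\frac M2\sum_{s\in S}\bar K[s].$$

If the points of $S$ are at least $MH/2$ apart, Lemma A.1 applied to the B-spline coefficients gives $\|f_S^{(m)}\|_\infty\le CMH^{-1/2}h^{-m}$. This is at most $L$ when $C_1$ is large.

With probability tending to one, $|S|\le e^{M^2/4}$ and the points of $S$ are more than $2MH$ apart. Indeed $E|S|\le CMe^{M^2/8}$, and the expected number of close pairs is at most $CM^3e^{-M^2/4}$. Consider such an $S$. Call $i$ *near* if it is within $MH$ of some $s\in S$, and *far* otherwise. By (5.2), the standardized curve $\bar X_i=\langle\bar K[i],Y\rangle$ is within $1/M$ of $\xi_i$ at far points. At near points it is within $1/M$ of $\xi_i+M\rho_{i-s}/2$.

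Assign each index to the cell of its nearest grid point $s$. Let $\Delta_s$ be the maximum of $M|\xi_i-\rho_{i-s}\xi_s|$ over that cell. It is independent of $\xi_s$, and summing increments shows that each of its exponential moments is bounded. On the cell, $\xi_i\le\max(\xi_s,0)+\Delta_s/M$. Since $\Psi(x-y)\le\Psi(x)e^{(1+x)y}$ for $x,y\ge0$,

$$P\Bigl(\max_{\rm cell}\xi_i\ge x,\ \Delta_s\ge z\Bigr)\le C\Psi(x)e^{-z},\qquad M/4\le x\le2M,\ z\ge0.\tag{5.3}$$

We need three events.

(i) *Some far grid point has $\xi_s\ge M$.* All but a vanishing fraction of the grid points are far, so the expected number of such exceedances is of order one. For two grid points $l\le M^2$ steps apart, with correlation $\rho$, the joint probability is at most

$$\Psi\bigl(M\sqrt{2/(1+\rho)}\bigr)\le\Psi(M)e^{-c\min(l^2,M^2)} .$$

For more distant pairs $|\rho|\le Ce^{-cM}$. Integrating the bivariate density with respect to $\rho$ then bounds the joint probability by $2\Psi(M)^2$. The second moment of the count is thus bounded, and (i) has probability at least a constant $c_4>0$.

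(ii) *No near point has $\bar X_i\ge M-1/M$.* In a cell $l$ steps from a point of $S$, a violation requires

$$\xi_i\ge M/2-2/M+(c/M)\min\{(l-1)_+^2,M^2\}.$$

Apply (5.3) with $z=0$ and sum over the $O(M^2)$ cells near each point of $S$. The failure probability is at most $C\Psi(M/2)E|S|\le C\delta$.

(iii) *Every cell in which $\max\xi_i\ge M-2/M$ has $\xi_s\ge M-(z+2)/M$ at its grid point.* By (5.3) this fails with probability at most $Ce^{-z}$.

Fix $\delta$ small and $z$ large. For large $n$, the conditions on $S$ and (i)–(iii) hold together on an event $\Omega_1$ of probability at least $c_4/2$. On $\Omega_1$ the highest peak $\hat\imath$ is far, and its grid point $\hat s$ has $\xi_{\hat s}\ge M-(z+2)/M$.

Let $S'=S\cup\{\hat s\}$. Both $f_S$ and $f_{S'}$ lie in $\mathcal F_\infty$. By Lemma A.1 they differ at $\hat\imath$ by at least $a=cMH^{-1/2}$. Because $\hat s$ is a function of $Y$, the map $(S,Y)\mapsto(S',Y)$ is one to one on $\Omega_1$. It multiplies the joint density by

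$$\frac{\pi_0}{1-\pi_0}\exp\Bigl(\frac M2\xi_{\hat s}-\frac{M^2}8\Bigr)\ge\delta e^{-(z+2)/2}=:\eta .$$

An interval shorter than $a$ misses at least one of the two values, so

$$P(\Omega_1,\ |I_{\hat\imath}|<a)\le\alpha+\alpha/\eta .$$

For $\alpha<\alpha_0=c_4\eta/8$ this is at most $c_4/4$. Hence some $f_S\in\mathcal F_\infty$ has $E|I_{\hat\imath}|\ge c_4a/4$, which is of the stated order. ∎

## REFERENCES

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* 139, 305–358.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49, 486–507.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.* 100, 71–81.

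Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109, 1054–1070.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Cummins, D. J., Filloon, T. G. and Nychka, D. (2001). Confidence intervals for nonparametric curve estimates: toward more uniform pointwise coverage. *J. Amer. Statist. Assoc.* 96, 233–246.

Davenport, S. and Nichols, T. E. (2020). Selective peak inference: unbiased estimation of raw and standardized effect size at local maxima. *NeuroImage* 209, 116375.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D. L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. R. Statist. Soc. B* 57, 301–369.

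Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83, 1134–1143. Earlier version: Institute of Statistics Mimeo Series No. 1699, North Carolina State University.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.* 44, 743–770.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Statist. Soc. B* 45, 133–150.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* 52, 1227–1253.

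## APPENDIX A

This appendix bounds the spline weights and proves Lemma 2.1. Let $G$ and $K=RG$ be column 0 of $T^{-1}$ and of $A$, respectively.

**Lemma A.1.** Suppose that $nh\ge1$ and $h\le c_0$. Then

$$|(\nabla^sG)_j|\le CH^{-s-1}e^{-c|j|/H},\qquad 0\le s\le2m-2,\tag{A.1}$$

$$\sum_je^{2c|j|/H}(\nabla^sG)_j^2\le CH^{-2s-1},\qquad 0\le s\le2m-1.\tag{A.2}$$

The same bounds hold for $K$. The eigenvalue of $A$ at frequency $\omega\in[-\pi,\pi]$ is of order $1/(1+|H\omega|^{2m})$, and $K_0\asymp\|K\|^2\asymp1/H$.

*Proof.* The symbol of $T$ is the trigonometric polynomial

$$T(\omega)=R(\omega)+(nh)^{2m}(2-2\cos\omega)^m\asymp1+|H\omega|^{2m}.$$

This gives the eigenvalues of $A$. Averaging them, and their squares, gives $K_0$ and $\|K\|^2$.

For $|y|\le1/H$ we have $|T'(\omega+\mathrm iy)|\le CH(1+|H\omega|^{2m})$. Hence $|T(\omega+\mathrm iy)|\ge c(1+|H\omega|^{2m})$ in a strip $|y|\le c/H$. On the integers, the inverse of $T$ is the Fourier integral of $1/T(\omega)$. Move the contour to either edge of the strip. There the symbol of $\nabla^sT^{-1}$ is at most

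$$C\,\frac{(|\omega|+1/H)^s}{1+|H\omega|^{2m}} .$$

Its $L_1$ norm gives (A.1) on the integers, and Parseval's identity gives (A.2). The vector $G$ is the periodization of this sequence. Since $H\le n$, the translates sum geometrically once $c$ is halved. Finally, $K$ is a moving average of $G$ with a bounded number of terms. ∎

*Proof of Lemma 2.1.* By F1 we may assume that $B$ exceeds any given constant depending on $m$, and that $14W<n$.

a) Let $\beta\ge0$ be a smooth nonzero function supported in $[5.25,5.75]$. For a polynomial $Q$ of degree less than $m$, put

$$\varphi_j=W^{-1}\beta(j/W)Q(j/W),\qquad w=T\varphi .$$

Both $w$ and $Aw=R\varphi$ are supported in $[5W,6W]$. The operator $D$ annihilates polynomials of degree less than $m$. So $w$ is exact if $\sum_j\varphi_j(Rg)(j)=g(0)$ for $g(j)=(j/W)^s$, $0\le s<m$.

This is a linear system for the coefficients of $Q$. As $W\to\infty$ its matrix tends to the positive definite matrix with entries $\int\beta(x)x^{s+s'}dx$. It therefore has a bounded solution. Since $nh\le W$ and $|D\varphi|\le CW^{-2m-1}$, we get $|w_j|\le C/W$.

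b) Let $\kappa$ be smooth, even, supported in $[-1,1]$ and equal to $1-x^2$ for $|x|\le3/4$. Put $\chi_j=H^{-1/2}\kappa\{j/(2H)\}$ and $u=T\chi$. Then $Au=R\chi$ is supported in $Z_0$. Because $R$ adds only a constant to a quadratic,

$$(Au)_0\ge\tfrac12H^{-1/2},\qquad(Au)_0-(Au)_j=\tfrac14j^2H^{-5/2}\quad\text{for }|j|\le H.\tag{A.3}$$

The smoothness of $\kappa$ gives $\|u\|\le C$ and $\|\nabla u\|\le C/H$. Also $\|u\|\ge\|Au\|\ge c$.

c) Take a partition of unity $\eta_0,\eta_1,\dots$ on the circle, with bounded overlap and $|\nabla^s\eta_l|\le CH^{-s}$ for $s\le2m$. Let $\eta_0$ be even, equal to 1 on $[-2H,2H]$ and supported in $[-2.5H,2.5H]$. Let each of the others vanish on $[-2H,2H]$ and be supported in an arc of length at most $4H$ outside that interval. Put

$$\varphi=T^{-1}v,\qquad v^l=T(\eta_l\varphi).$$

Then $\sum_{l\ge0} v^l=v$, and $Av^l=R(\eta_l\varphi)$ has the required support. The vector $v$ has bounded absolute sum and is supported in $[-H,H]$. Hence $\varphi$ also satisfies (A.1) and (A.2).

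For $l\ge1$ we have $\eta_lT\varphi=\eta_lv=0$, so $v^l=T(\eta_l\varphi)-\eta_lT\varphi$. By the product rule for differences,

$$\|v^l\|\le C\sum_{s=0}^{2m-1}H^s\|\nabla^s\varphi\|_{(l)},$$

where $\|\cdot\|_{(l)}$ is the norm over the indices within $2m$ of the support of $\eta_l$. By (A.2) this is at most $CH^{-1/2}e^{-cx_l}$, where $x_lH$ is the distance of that support from 0. The numbers $a_l=Ce^{-cx_l}$ have bounded sum.

Each $v^l$ has at most $CH$ nonzero entries. Both norm bounds on $v^0=v-\sum_{l\ge1}v^l$ follow.

Finally, $Av^0$ is even. By (A.1) it is bounded by $C/H$, and its second differences are bounded by $C/H^3$. Thus $|(Av^0)_0-(Av^0)_j|\le Cj^2/H^3$. Comparison with (A.3) shows that $u\pm c_1H^{1/2}v^0$ are raising for small $c_1$. ∎

## APPENDIX B

Here we show that the shifts (3.1) seldom change the value chosen by cross validation. We use the inequality of Carbery and Wright (2001): if $Q$ is a nonzero polynomial of degree at most two in a normal vector of any dimension, then

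$$P\bigl(|Q|\le\epsilon\,(EQ^2)^{1/2}\bigr)\le C\epsilon^{1/2}$$

with an absolute constant $C$. In the proof below, constants may also depend on $L$ and $\gamma$.

**Lemma B.1.** In the setting of Theorem 4.2, $\inf_{f\in\mathcal F_2}P(\Omega)\to1$.

*Proof.* Take two grid values $\lambda<\lambda'$, and let $h$ be the bandwidth of $\lambda$. Write

$$Q(Y)=n\{V(\lambda)-V(\lambda')\}=Y'\Lambda Y .$$

The matrix $\Lambda$ is symmetric and circulant. Let $\beta_\nu$ be its eigenvalue at frequency $2\pi\nu/n$, $|\nu|\le n/2$. Since $n^{-1}\operatorname{tr}A\le C/(nh)$, Lemma A.1 gives

$$|\beta_\nu|\le C\{(|\nu|h)^{-2m}+(nh)^{-1}\}.\tag{B.1}$$

For $1/h\le|\nu|\le2/h$, the eigenvalues of $I-A$ at $\lambda$ and $\lambda'$ are $x/(1+x)$ and $x'/(1+x')$, where $x\asymp1$ and $x'\ge2x$. Thus $|\beta_\nu|\ge c$ at these frequencies when $n$ is large. It follows that

$$s^2:=\|\Lambda f\|^2+\operatorname{tr}\Lambda^2\ge c/h,\qquad EQ^2\ge\operatorname{var}Q\ge2s^2 .$$

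Let $d$ be any of the vectors (3.1), and put $b=b_q$ and $r=h/b\ge n^\gamma$. Recall that $qb\le1$. By Lemma 2.1 c), $\|d\|\le C$ and $\sum_j|d_j|\le C\sqrt{nb}$. We have

$$|Q(Y\pm d)-Q(Y)|\le2|\langle\Lambda f,d\rangle|+2|\langle e,\Lambda d\rangle|+C\|\Lambda d\| .\tag{B.2}$$

Each column of $\Lambda$ has norm at most $s/\sqrt n$, so $\|\Lambda d\|\le C\sqrt b\,s$. There are $O(n\log^2n)$ vectors $d$. Outside an event of probability $1/n$, the last two terms of (B.2) are therefore at most $C\sqrt{b\log n}\,s\le Cn^{-\gamma/4}s$ for all of them.

For the first term, write $f(t_j)=\sum_\nu \hat f_\nu e^{2\pi\mathrm i\nu j/n}$. The bound $\|\nabla^mf\|^2\le Cn^{1-2m}L^2$ gives $\sum|\nu|^{2m}|\hat f_\nu|^2\le CL^2$. Split the Fourier series of $\Lambda f$ at $F=(bh)^{-1/2}$. By the Cauchy–Schwarz inequality and (B.1),

$$\max_j|(\Lambda f)_j|\le C\sqrt{F/n}\;s+CLF^{1/2-m}\{r^{-m}+(nh)^{-1}\}.$$

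Now $nL^2b^{2m}=q$, which also implies $r^m\le Cnh$. Multiplying by $C\sqrt{nb}$ gives

$$|\langle\Lambda f,d\rangle|\le Cr^{-1/4}s+C\sqrt q\;r^{-m/2-1/4}.$$

Since $\sqrt q\le\sqrt{r/h}\le C\sqrt r\,s$, the right side is at most $Cr^{-1/4}s$.

Outside the exceptional event, then, no shift can change the sign of $Q$ unless $|Q(Y)|\le Cn^{-\gamma/4}s$. By the Carbery–Wright inequality this has probability $O(n^{-\gamma/8})$. Summing over the $O(\log^2n)$ pairs of grid values completes the proof. ∎
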